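# A Sharp Threshold for Outlier-resistant Compression of Semi-parametric Calibration Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The RESPIRE method calibrates low-cost air-quality sensors by training a semi-parametric kernel model in an outlier-resistant manner. It then compresses the model by keeping the $\hat N$ largest dual coefficients and refitting them. We ask whether outlier-resistance survives the second step. We show that an adversary can dictate which support vectors are kept while barely moving the uncompressed model, and we determine how much damage this can do. Consider $N$ training points, $d$ electrode potentials, the Gaussian kernel, and $\hat N\sim c\log N/\log\log N$. If $c<2d$, compression can be made to incur constant error on any nonzero model. If $c>2d$, every choice of support vectors works, and the worst-case error is
$$N^{-\frac{c-\sqrt{2dc}}{2(d+1)}+o(1)}.$$
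Without an adversary, the same rule attains the optimal exponent $c/(2(d+1))$. The proofs rest on a count, sharp in the leading constant, of the random points through which a hypersurface with analytic coefficients can pass.

## 1 Introduction

An electrochemical gas sensor reports a few electrode potentials whose relation to the gas concentration changes with temperature. Chaurasia et al. [1] calibrate such sensors with RESPIRE, a model that is linear in the potentials and whose weights are kernel functions of temperature. They analyze its training procedure against $O(\sqrt N)$ adversarial outliers. Separately, they observe that over 90% of the support vectors can be discarded with negligible loss.

A deployed model needs both properties at once, and the two interact. The dual coefficients of a ridge fit are its residuals, so compression keeps the points that are fitted worst. Anyone who can perturb a few targets can therefore choose those points. This raises the question studied here: *how many support vectors must be kept for the compressed model to remain outlier-resistant?*

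**Our Contributions.** Let $s=\log N/\log\log N$.

1. We find a sharp threshold at $\hat N=2ds$ for the worst choice of support vectors, and the exact error exponent above it (Theorem 1). The lower bounds apply to every refitting method.
2. We show that an adversary can force any choice on RESPIRE. When the outlier correction rate is below one, as in the practice of [1], $\hat N$ outliers suffice (Theorem 2).
3. We show that under Gaussian noise alone, the compression rule of [1] attains the best exponent available to any $\hat N$-dimensional space. Support vectors drawn at random attain it even under attack (Theorem 3).

**Key Takeaways.** The CO sensors of [1] have $d=2$. For them, the results read as follows, to leading order.

1. Without an adversary, $3s$ support vectors retain the statistical accuracy $N^{-1/2+o(1)}$.
2. With an adversary, fewer than $4s$ do not even give consistency, and $9s$ are necessary and sufficient for full accuracy.
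3. The threshold comes from the semi-parametric structure. It is absent when there are no potentials ($d=0$).

## 2 Related Work

RESPIRE is a varying-coefficient model [2] trained with an adaptation of APIS [3]. The robustness analyses in [1, 3] concern uncompressed models, and we do not rely on them. Pruning by dual magnitude goes back to least squares support vector machines [4]. Attacks that take effect only after compression are known for neural networks [5, 6].

Refitting on a subset of kernel functions is the Nyström method. Its statistical guarantees, such as [7, 8], take the subset to be sampled by the learner. The closest results for *arbitrary* subsets concern the scalar Gaussian kernel on an interval, which is the case $d=0$. Yarotsky [9] proves exponential convergence for arbitrary nodes. Karvonen and Suzuki [10] show that any $n$ distinct nodes give worst-case error $(n!)^{-1/2}e^{O(n)}$, so the best and worst nodes have the same exponent. For $d\ge1$ no such deterministic statement holds, since support vectors with identical potentials span only one direction of the weight vector. We are not aware of an earlier threshold or sharp rate for the worst subset of a random sample.

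Our geometric lemmas address a "connect-the-dots" problem of the kind introduced by Arias-Castro, Donoho, Huo and Tovey [11]. They obtain growth rates for classes such as Hölder graphs, using entropy for the upper bounds. To obtain a sharp constant for our analytic class, we must also remove a multiplicative symmetry and handle points where the defining function is tiny. Our lower bound is a second moment argument, in the spirit of the clique number of a random graph [12] and of spread measures [13, 14].

## 3 Problem Setting

**Model.** A training point has potentials $x_i\in\mathcal X=[r,R]^d$ and temperature $z_i\in[0,1]$. Write $u_i=(1,x_i)$. A model is a function $w:[0,1]\to\mathbb R^{d+1}$, whose coordinate $0$ is the bias. Its vector of training predictions is $\mathbf y(w)=(u_i^\top w(z_i))_{i\le N}$.

The kernel is $\mathcal K(z,z')=e^{-\kappa(z-z')^2/2}$. Let $\mathcal H$ be the space of models whose coordinates lie in its RKHS. By [15], these are the functions
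$$w(z)=e^{-\kappa z^2/2}\sum_{l\ge0}\alpha_lz^l\qquad\text{with}\qquad\|w\|_{\mathcal H}^2=\sum_{l\ge 0} l!\,\kappa^{-l}|\alpha_l|^2<\infty. \tag{1}$$
Here $|\cdot|$ is the Euclidean norm, and $|\cdot|_1,|\cdot|_\infty$ are the other usual vector norms. We write $\|w\|_2\le\|w\|_\infty\le\|w\|_{\mathcal H}$ for the $L^2$, uniform and RKHS norms on $[0,1]$, and put $\|w\|_N=|\mathbf y(w)|/\sqrt N$.

**Training.** Let $F_{ij}=u_i^\top u_j\,\mathcal K(z_i,z_j)$. The minimizer of $|\mathbf y-\mathbf y(w)|^2+\lambda\|w\|_{\mathcal H}^2$ is
$$\mathsf{SPR}(\mathbf y)=\lambda^{-1}\sum_i\beta_iu_i\mathcal K(\cdot,z_i),\qquad \boldsymbol\beta=(I-H)\mathbf y,\qquad H=F(F+\lambda I)^{-1}.$$
Its predictions are $H\mathbf y$. RESPIRE starts from the outlier estimate $\mathbf o^0=0$ and iterates
$$w^t=\mathsf{SPR}(\mathbf y-\eta\mathbf o^t),\qquad \mathbf r^t=\mathbf y-\mathbf y(w^t),\qquad \mathbf o^{t+1}=\mathsf{HT}(\mathbf r^t,k).$$
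The operator $\mathsf{HT}$ keeps the $k$ entries of largest magnitude, and $\eta\in[0,1]$ is the correction rate. The dual vector of $w^t$ is $\boldsymbol\beta^t=\mathbf r^t-\eta\mathbf o^t$.

**Compression.** Let $J^t$ index the $\hat N$ entries of $\boldsymbol\beta^t$ of largest magnitude. A model with support vectors $J$ lies in
$$V_J=\operatorname{span}\{u_j\mathcal K(\cdot,z_j):j\in J\}.$$
Let $\mathcal C_J\tilde{\mathbf y}$ be the least squares fit in $V_J$ to a vector $\tilde{\mathbf y}\in\mathbb R^N$. The natural choice is $\tilde{\mathbf y}=\mathbf y(w^t)$, but we allow any.

## 4 Outlier-resistance of Compressed Models

We make the following assumptions.

1. **Covariates.** The pairs $(x_i,z_i)$ are i.i.d., with a density on $\mathcal X\times[0,1]$ that is bounded above and away from zero. Potentials may depend on temperature. The root mean square prediction of $w$ on a fresh point is then comparable to $\|w\|_2$.
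2. **Parameters.** The density, $d\ge1$, $\kappa>0$, $\lambda>0$ and $\eta$ are fixed, and $k=O(\sqrt N)$.
3. **Budget.** $\hat N=(c+o(1))s$ for a fixed $c>0$.
4. **Adversary.** As in [1], the adversary sees everything and may alter only targets.

"With high probability" (w.h.p.) means with probability tending to one. We often use $s^s=N^{1+o(1)}$ and $e^{O(s)}=N^{o(1)}$. An entire function is *real* if it is real on the real axis. For a vector $W$ of analytic functions, let $M_\rho(W)=\max_i\max_{|\zeta|\le\rho}|W_i(\zeta)|$.

**Theorem 1.** *Let $\gamma=\dfrac{c-\sqrt{2dc}}{2(d+1)}$ and fix $\varepsilon\in(0,1)$. All sets $J$ below have size $\hat N$.*

*(a) If $c>2d$, then w.h.p., for all $J$, all $w\in\mathcal H$ and all $\tilde{\mathbf y}\in\mathbb R^N$,*
$$\|\mathcal C_J\tilde{\mathbf y}-w\|_\infty\le N^{\varepsilon}\left(N^{-\gamma}\|w\|_{\mathcal H}+\frac{|\tilde{\mathbf y}-\mathbf y(w)|}{\sqrt N}\right). \tag{2}$$

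*(b) If $c\ge2d$, there are non-random models $w_N$ with $\|w_N\|_{\mathcal H}=1$ such that w.h.p. some $J$ satisfies*
$$\min_{f\in V_J}\|f-w_N\|_2\ge N^{-\gamma-\varepsilon}.$$

*(c) Suppose $c<2d$. Fix a unit vector $p\in\mathbb R^{d+1}$ such that $p^\top(1,x)$ vanishes at an interior point of $\mathcal X$. Then w.h.p. some $J$ satisfies*
$$\min_{f\in V_J}\|f-w\|_2\ge\|p^\top w\|_2-\varepsilon\|w\|_{\mathcal H}\qquad\text{for all }w\in\mathcal H.$$

The vectors allowed in (c) form a nonempty open subset of the sphere. Hence for every fixed $w\neq0$, some choice of $p$ and $\varepsilon$ makes the lower bound a positive constant.

*Proof.* A set $J$ is bad when its points lie on a hypersurface $(1,x)^\top W(z)=0$ with $W$ entire and of slow growth. Lemmas 4 and 6 determine when such sets exist.

**Part (a).** Fix $a\in(0,2\gamma)$. By the Hahn–Banach and Riesz theorems, there is an $\mathbb R^{d+1}$-valued measure $\nu$ on $[0,1]$, of total variation at most one, that annihilates $V_J$ and satisfies
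$$\int w^\top d\nu=\min_{f\in V_J}\|f-w\|_\infty.$$
Put $\nu_l=\int z^le^{-\kappa z^2/2}d\nu$ and
$$W(\zeta)=\int e^{\kappa z\zeta-\kappa z^2/2}\,d\nu(z)=\sum_l\frac{\kappa^l\nu_l}{l!}\zeta^l .$$
Then $u_j^\top W(z_j)=0$ for $j\in J$, and $M_s(W)\le e^{\kappa s}$. Lemma 4 with $\theta=1$ gives $M_1(W)\le N^{-a+o(1)}$.

By (1) and the Cauchy–Schwarz inequality,
$$\Big(\int w^\top d\nu\Big)^2\le\|w\|_{\mathcal H}^2\sum_l\frac{\kappa^l|\nu_l|^2}{l!}.$$
Since $|\nu_l|\le1$, Cauchy's estimate bounds the $l$th term by $\min\{\sqrt{d+1}\,M_1(W),\kappa^l/l!\}$. Splitting at $l=\log N$ bounds the sum by $N^{-a+o(1)}$. So some $f\in V_J$ has $\|f-w\|_\infty\le N^{-a/2+o(1)}\|w\|_{\mathcal H}$.

Least squares is an orthogonal projection that fixes $\mathbf y(f)$. Therefore
$$\|\mathcal C_J\tilde{\mathbf y}-f\|_N\le|\tilde{\mathbf y}-\mathbf y(w)|/\sqrt N+O(\|f-w\|_\infty).$$
Lemma 8(ii) converts the left side to the uniform norm. Taking $a$ close to $2\gamma$ proves (2).

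**An operator that annihilates $V_J$.** For (c), let $a=0$. For (b), fix $a$ with $2\gamma<a<\min\{2\gamma+\varepsilon,\,c/(d+1)\}$ and any $p$ as in (c). In both cases $0<c-(d+1)a<\sqrt{2dc}$. Let $A=\lfloor as\rfloor$.

Choose affine coordinates $\tilde x$ on $\mathbb R^d$, centered at an interior point of $\mathcal X$, with $\tilde x_1=p^\top(1,x)$. Write $(1,\tilde x)=T(1,x)$ and $\tilde x_0=1$. Set $\delta=\varepsilon^2/4$ and $\Delta=\delta/(2\hat N)$, and define
$$(D\phi)(z)=\frac{\phi(z+\Delta)-\phi(z)}{\kappa\Delta},\qquad \tau(z)=\frac{e^{\kappa\Delta z}-1}{\kappa\Delta}.$$
The function $e^{\kappa z_jz}$ is an eigenfunction of $D$ with eigenvalue $\tau(z_j)$.

We have $\tau(0)=0$ and $1\le\tau'\le2$ on $[0,1]$ for large $N$. So Lemma 6 applies to the points $(\tilde x,\tau(z))$, with a large constant $C_0$. It supplies a set $J$ and polynomials $P_0,\dots,P_d$. Define
$$\mathcal Lw=e^{-\kappa z^2/2}\sum_{i=0}^dP_i(D)\big[e^{\kappa z^2/2}(Tw)_i\big],$$
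which maps $L^2([0,1];\mathbb R^{d+1})$ to $L^2[0,1-\delta]$. For $j\in J$,
$$\mathcal L\big(u_j\mathcal K(\cdot,z_j)\big)=\mathcal K(\cdot,z_j)\sum_i\tilde x_{ji}P_i(\tau(z_j))=0.$$
Hence $\|\mathcal Lw\|\le\|\mathcal L\|\,\|w-f\|_2$ for all $f\in V_J$.

For $l\le2\hat N$ we have $\|D^l\|\le(2/\kappa\Delta)^l\le e^{O(s)}s^l$. The coefficient bounds in Lemma 6 therefore give
$$\mathcal Lw=e^{-\kappa z^2/2}D^A\big[e^{\kappa z^2/2}p^\top w\big]+\mathcal Rw,\qquad\|\mathcal R\|\le e^{O(s)-C_0s}s^A,$$
where the implied constant does not depend on $C_0$.

**Part (c).** Here $A=0$, so $\mathcal Lw=p^\top w+\mathcal Rw$ with $\|\mathcal R\|=o(1)$. The $L^2$ norm of $p^\top w$ on $[1-\delta,1]$ is at most $\sqrt\delta\|w\|_{\mathcal H}$. Thus the distance from $w$ to $V_J$ is at least $\|p^\top w\|_2-(\sqrt\delta+o(1))\|w\|_{\mathcal H}$.

**Part (b).** Take $w=p\,z^Ae^{-\kappa z^2/2}$. By (1), $\|w\|_{\mathcal H}=N^{a/2+o(1)}$. We have $D^Az^A=A!\,\kappa^{-A}\ge e^{-O(s)}s^A$, so $\|\mathcal Lw\|\ge e^{-O(s)}s^A$ once $C_0$ is large. Also $\|\mathcal L\|\le e^{O(s)}s^A$. The distance from $w$ to $V_J$ is thus at least $e^{-O(s)}$, and normalizing $w$ finishes the proof. ∎

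### 4.1 Selection of the Support Vectors

The next result shows that the worst case in Theorem 1 is available to the adversary.

**Theorem 2.** *W.h.p. the following holds for every $\mathbf y\in\mathbb R^N$, every positive $\Gamma\ge|(I-H)\mathbf y|_\infty$, and every $J$ of size $\hat N$. There is a vector $\mathbf b$ with $|\mathbf b|_\infty=O(\Gamma)$ such that RESPIRE, run on $\mathbf y+\mathbf b$, satisfies*
$$J^t=J\qquad\text{and}\qquad\|w^t-\mathsf{SPR}(\mathbf y)\|_\infty\le\Gamma N^{-1/2+o(1)}\qquad\text{for all }t\ge1.$$
*If $\eta<1$, then $\mathbf b$ is supported on $J$. If $\eta=1$, it is supported on $J$ and $k$ further points.*

*Proof.* If $\eta<1$, take $\mathbf b=\frac{3\Gamma}{1-\eta}\mathbf 1_J$. If $\eta=1$, take $\mathbf b=3\Gamma\mathbf 1_J+6\Gamma\mathbf 1_{J'}$, where $J'$ is any $k$-set disjoint from $J$. Let $\mathbf r=(I-H)\mathbf y+\mathbf b$, so that
$$\mathbf r^t=\mathbf r-H(\mathbf b-\eta\mathbf o^t).$$

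Suppose $|\mathbf o^t|_\infty\le|\mathbf b|_\infty+2\Gamma$, which is true for $t=0$. Then $|\mathbf b-\eta\mathbf o^t|_1=O(\Gamma\sqrt N)$. Lemma 8(iii) gives the claimed bound on $w^t$, and also $|\mathbf r^t-\mathbf r|_\infty=o(\Gamma)$. The supposition thus holds for $t+1$. By induction these estimates hold uniformly in $t$.

For $t\ge1$, it follows that $\beta^t_i=(1-\eta)r_i+o(\Gamma)$ if $i$ was selected by $\mathsf{HT}$, and $\beta^t_i=r_i+o(\Gamma)$ otherwise. When $\eta=1$ the selected set is $J'$, because $|r_i|\ge5\Gamma$ there and $|r_i|\le4\Gamma$ elsewhere. In both cases $|\beta_i^t|\ge(2-o(1))\Gamma$ on $J$ and $|\beta_i^t|\le(1+o(1))\Gamma$ off $J$. ∎

Random noise, in contrast, selects support vectors well.

**Theorem 3.** *Let $c>0$ and $\gamma_0=c/(2(d+1))$, and fix $\varepsilon>0$. W.h.p., (2) holds for all $w$ and $\tilde{\mathbf y}$, with $\gamma_0$ in place of $\gamma$, in each of these cases:*

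*(a) $J$ is drawn independently of the covariates.*

*(b) $J=J^t$ for any $t\ge1$, where RESPIRE is run on $\mathbf y(w^*)+\mathbf e$. Here $w^*$ is non-random, $\|w^*\|_{\mathcal H}\le1$, and $\mathbf e\sim\mathcal N(0,\sigma^2I)$ is independent of the covariates, with $\sigma>0$ fixed.*

*The exponent is optimal: every $\hat N$-dimensional space of models is at $L^2$ distance at least $N^{-\gamma_0-o(1)}$ from some $w$ with $\|w\|_{\mathcal H}=1$.*

*Proof.* Fix a small $\theta>0$. Suppose $J$ lies in a pool of at most $N^\theta$ indices that is independent of the covariates. Lemma 4 and the proof of Theorem 1(a) then give (2) with exponent $(c-\sqrt{2dc\theta})/(2(d+1))$. This tends to $\gamma_0$ as $\theta\to0$. In case (a) the pool is $J$ itself.

In case (b),
$$\mathbf r^t-\mathbf e=(I-H)\mathbf y(w^*)-H\mathbf e+\eta H\mathbf o^t.$$
By Lemma 8(iii), the entries of $H$ are at most $N^{-1+o(1)}$ in magnitude, and those of the first term are at most $N^{-1/2+o(1)}$. The entries of $H\mathbf e$ are Gaussian with variance at most $N^{-1+o(1)}$. Also $|\mathbf e|_\infty=O(\sqrt{\log N})$ w.h.p. The induction in Theorem 2 now gives, for all $t\ge 0$,
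$$|\mathbf r^t-\mathbf e|_\infty\le N^{-1/2+o(1)}\le\delta:=N^{-1/2+\theta/2}. \tag{3}$$

Let $e_{(1)}\ge e_{(2)}\ge\cdots$ be the sorted values of $|e_i|$. At least $\hat N$ of the first $k+\hat N$ are not selected by $\mathsf{HT}$. So every $i\in J^t$ has $|\beta_i^t|\ge e_{(k+\hat N)}-\delta$. W.h.p. this is at least $(1-o(1))\sigma\sqrt{\log N}$. There are two possibilities for such an $i$.

- If $i$ was not selected by $\mathsf{HT}$, then $e_{(k+\hat N)}-2\delta\le|e_i|\le e_{(k+1)}+2\delta$.
- If $i$ was selected, then $|\beta^t_i|\le(1-\eta)|e_i|+2\delta$, which forces $\eta<1$. Every index $j$ has $|\beta^t_j|\ge(1-\eta)|e_j|-2\delta$. Hence $|e_i|\ge e_{(\hat N)}-4\delta/(1-\eta)$.

These ranges for $|e_i|$ define a pool that depends only on $\mathbf e$. It consists of at most $2\hat N$ indices, together with those in three windows of length $O(\delta)$. The windows lie above $(1-o(1))\sigma\sqrt{\log N}$, where the density of $|e_i|$ is at most $N^{-1/2+o(1)}$. Chernoff's bound, applied over a grid of mesh $\delta$, shows that w.h.p. every such window holds at most $N^{\theta/2+o(1)}$ indices. This proves (b).

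For optimality, consider the models (1) of degree at most $n=\lfloor\hat N/(d+1)\rfloor$. They form a space of dimension greater than $\hat N$, so one of them, $w\ne0$, is $L^2$-orthogonal to the given space. By (1) and (6) below, $\|w\|_{\mathcal H}\le e^{O(s)}\sqrt{n!}\,\|w\|_2=N^{\gamma_0+o(1)}\|w\|_2$. ∎

**Consequences.** Take the data of Theorem 3(b). By (3) at $t=0$, the attack of Theorem 2 can use $\Gamma=O(\sqrt{\log N})$, the size of the largest noise values. Since $\|w^0\|_{\mathcal H}=O(\sqrt N)$ on the unattacked data, (3) and Lemma 8(i) put that fit within $N^{-1/2+o(1)}$ of $w^*$ in the uniform norm. By Theorem 2, the uncompressed model stays this close under attack.

The compressed model has error at most $N^{-\min\{\gamma_0,1/2\}+o(1)}$ without the attack. Under attack, Theorem 1 governs it instead. For $d=2$, the equations $\gamma_0=1/2$, $\gamma=0$ and $\gamma=1/2$ give $c=3,4$ and $9$.

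### 4.2 Random Points on Analytic Hypersurfaces

**Lemma 4.** *Fix $\theta\in(0,1]$ and $a\ge0$ with $c-(d+1)a>\sqrt{2dc\theta}$. Fix a pool of at most $N^\theta$ indices. W.h.p., every real entire $W:\mathbb C\to\mathbb C^{d+1}$ with $u_j^\top W(z_j)=0$ for $\hat N$ indices $j$ in the pool satisfies $M_1(W)\le s^{-as}M_s(W)$.*

*Proof.* Condition on the temperatures, which are almost surely distinct. Fix a set $J$ of $\hat N$ indices in the pool, and suppose $W$ violates the claim for $J$.

Choose a real polynomial vector $\psi$ with $\psi(z_j)\ne0$ and $u_j^\top\psi(z_j)=0$ for $j\in J$. After adding a small multiple of $\psi$ and rescaling, we may assume that $W(z_j)\ne0$ for $j\in J$, that $M_1(W)=1$, and that $M_s(W)\le s^A$ with $A=\lceil as\rceil+1$.

Put $g=(c-(d+1)a)/d$ and $G=\lfloor gs\rfloor$. One of the lists $(v_j)$ supplied by Lemma 5 must satisfy $|u_j^\top v_j|\le e^{O(s)}s^{-G}$ for all $j\in J$. These lists depend only on the temperatures.

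The $x_j$ are conditionally independent, with bounded support and bounded densities. So $\Pr(|u_j^\top v|\le\epsilon)=O(\epsilon)$ uniformly over unit vectors $v$. A union bound over $J$ and over the lists bounds the failure probability by
$$N^{\theta\hat N}\,s^{(d+1)AG+dG^2/2-G\hat N}\,e^{O(s^2)}=s^{(\theta c-dg^2/2+o(1))s^2}.$$
The hypothesis says exactly that $dg^2/2>\theta c$. ∎

**Lemma 5.** *Fix $O(s)$ points $z_j\in[0,1]$ and positive integers $A=O(s)$, $G=\Theta(s)$. There is a family of at most*
$$s^{(d+1)AG+dG^2/2}e^{O(s^2)}$$
*lists $(v_j)$ of unit vectors with the following property. Let $W$ be real entire with $M_1(W)=1$, $M_s(W)\le s^A$ and $W(z_j)\ne0$ for all $j$. Then, for one of the lists, every $W(z_j)/|W(z_j)|$ is within $e^{O(s)}s^{-G}$ of $\pm v_j$.*

*Proof.* At the cost of a factor $d+1$, assume $M_1(W_0)=1$. Write $\epsilon=s^{-G}$.

**Step 1: Factoring out nearby zeros.** The three circles theorem gives $M_\rho(W)\le\rho^A$ for $1\le\rho\le s$. Write $W_0=Q\Omega$, where $Q$ is the monic polynomial formed from the zeros of $W_0$ in $|\zeta|\le4$. Let $n'=\deg Q$. Then
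$$5^{-n'}\le M_1(\Omega)\le M_s(\Omega)\le s^A(s-4)^{-n'},$$
so $n'\le A+O(s/\log s)$.

Since $|Q|\ge1$ on $|\zeta|=5$, the harmonic function $\log(5^A/|\Omega|)$ is nonnegative on $|\zeta|<4$. It is $O(s)$ at some point of the closed unit disc. By Harnack's inequality it is $O(s)$ on all of $|\zeta|\le3$.

Let $\zeta_l$ be the zeros of $Q$. By Chebyshev's bound for monic polynomials, some $\rho\in[2,3]$ has $\prod_l\big|\rho-|\zeta_l|\big|\ge4^{-n'}$. Hence $|W_0|\ge e^{-O(s)}$ on the circle $|\zeta|=\rho$.

Let $q$ be the monic polynomial formed from the zeros inside this circle. Put $n=\deg q\le n'$ and $\omega_0=W_0/q$. The minimum modulus principle gives $|\omega_0|\ge e^{-O(s)}$ on $|\zeta|\le\rho$. For $1\le i\le d$, the Hermite interpolant of $W_i/\omega_0$ at the zeros of $q$ is
$$P_i(\zeta)=\frac1{2\pi\mathrm i}\oint_{|\zeta'|=\rho}\frac{W_i(\zeta')}{W_0(\zeta')}\,\frac{q(\zeta')-q(\zeta)}{\zeta'-\zeta}\,d\zeta'.$$
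It is real, has degree less than $n$, and has coefficients at most $e^{O(s)}$. The functions $\omega_i=(W_i-P_i\omega_0)/q$ are real entire. With $\phi_i=\omega_i/\omega_0$ we have
$$W/\omega_0=(q,\;P_1+q\phi_1,\;\dots,\;P_d+q\phi_d). \tag{4}$$

Let $B=\max\{A-n,0\}$. We have $|q|\ge1$ on $|\zeta|=4$ and $|q|\ge(s-3)^n$ on $|\zeta|=s$. So, for a constant $C$,
$$M_1(\omega)\le e^{Cs},\qquad M_s(\omega)\le e^{Cs}s^B,\qquad\min_{|\zeta|\le1}|\omega_0|\ge e^{-Cs}. \tag{5}$$

**Step 2: Counting the ratios $\phi$.** Take $L$ real entire vectors $\omega$ satisfying (5) whose ratios $\phi$ are pairwise more than $10e^{3Cs}\epsilon$ apart in the norm $M_1$. Multiply each by every polynomial
$$h=1+\sum_{l=1}^Gh_l\zeta^l,\qquad h_l\in e^{Cs}\epsilon\,\mathbb Z,\quad|h_l|\le s^{-l}.$$
There are at least $\prod_{l=1}^Gs^{G-l}e^{-Cs}=s^{G^2/2}e^{-O(s^2)}$ such $h$. Each has $1/2\le|h|\le2$ on the unit disc and $M_s(h)\le G+1$.

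The products $h\omega$ are pairwise at least $\epsilon$ apart in $M_1$. For the same $\omega$, this follows from Cauchy's estimate for $h-h'$ and the lower bound on $|\omega_0|$. For different $\omega$, note that $h\omega$ has the same ratios as $\omega$. By (5), products within $\epsilon$ of each other have ratios within $10e^{3Cs}\epsilon$.

The $l$th Taylor coefficient of any product is at most $e^{O(s)}\min\{1,s^{B-l}\}$. In particular, the tail beyond degree $l_0=B+G+\lceil s\rceil$ is below $\epsilon/4$ on the unit disc. Rounding the remaining coefficients to a grid of mesh $\epsilon/(4(l_0+1))$ therefore distinguishes the products. Their number is at most
$$\prod_{l\le l_0}\Big(e^{O(s)}\max\big\{1,\;s^G\min\{1,s^{B-l}\}\big\}\Big)^{d+1}=s^{(d+1)(BG+G^2/2)}e^{O(s^2)}.$$
Dividing by the number of multipliers gives
$$L\le s^{(d+1)BG+dG^2/2}e^{O(s^2)}.$$
A maximal separated family is thus a net of at most this size, of radius $e^{O(s)}\epsilon$, for all possible $\phi$.

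**Step 3: Counting directions.** In (4), replace $\phi$ by a nearby net point $\hat\phi$, and call the result $Y$. The change at $z_j$ is at most $e^{O(s)}\epsilon|q(z_j)|$. Since $q$ is itself a coordinate of (4), this is a *relative* error of $e^{O(s)}\epsilon=o(1)$. So $Y(z_j)\ne0$, and its direction is within $e^{O(s)}\epsilon$ of that of $\pm W(z_j)$, however small $W(z_j)$ is.

For fixed $n$ and $\hat\phi$, the function $Y$ lies in a real linear space of dimension at most $n_1=(d+1)n+1$. Consider the linear forms
$$Y_i(z_j)-l\epsilon Y_{i'}(z_j),\qquad 0\le i,i'\le d,\quad l\in\mathbb Z,\quad|l|\le\lceil1/\epsilon\rceil.$$
Their signs determine each direction $Y(z_j)/|Y(z_j)|$ to within $O(\epsilon)$, as one sees by taking $i'$ to be a largest coordinate. There are $n_2=O(s/\epsilon)$ forms. By the standard count of faces in a hyperplane arrangement, they have at most
$$(2n_2+1)^{n_1}\le s^{(d+1)nG}e^{O(s^2)}$$
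sign patterns. Keep one list of directions for each $n$, each $\hat\phi$ and each pattern that occurs. Since $n+B\le A+O(s/\log s)$, the total is as claimed. ∎

The next lemma shows that the constant in Lemma 4, at $\theta=1$, cannot be improved.

**Lemma 6.** *Fix $C_0>0$ and $a\ge0$ with $0<c-(d+1)a<\sqrt{2dc}$, and let $A=\lfloor as\rfloor$. Draw $N$ i.i.d. points $(\tilde x,\tau)$ whose density is at least a positive constant on $[-r_0,r_0]^d\times[0,1]$, for a fixed $r_0>0$. Put $\tilde x_0=1$. W.h.p. there are real polynomials $P_0,\dots,P_d$ of degree at most $2\hat N$ such that:*

1. *$\sum_i\tilde x_iP_i(\tau)$ vanishes at $\hat N$ of the points.*
2. *$P_1$ is monic of degree $A$.*
3. *Apart from that leading coefficient, every coefficient of $\tau^l$ has magnitude at most $e^{-C_0s}\min\{1,s^{A-l}\}$.*

*Proof.* Let $G$ be the least integer with $m:=(d+1)A+dG\ge\hat N$. Then
$$s^{dG^2/(2m)}=N^{\vartheta+o(1)},\qquad\text{where}\quad\vartheta=\frac{(c-(d+1)a)^2}{2dc}<1.$$
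We construct a law on $m$-tuples of points that lie on an admissible hypersurface, and show that none of its marginals is too concentrated.

**Step 1: A base configuration.** Let $\mathcal M$ consist of the monomials $\tilde x_1\tau^l$ with $0\le l<A$, and $\tilde x_i\tau^l$ with $i\ne1$ and $0\le l<A+G$. There are $m$ of them. Let $\epsilon_0=e^{-C_1s}$ with $C_1>C_0$ large. For $1\le j\le m$, define base points by
$$\tau_j=\frac12+\frac j{4m},\qquad\tilde x_{j1}=\epsilon_0\tau_j^{-A},\qquad\tilde x_{ji}=\epsilon_0\tau_j^{(i-1)(A+G)}\quad(2\le i\le d).$$
They satisfy $\tilde x_1\tau^A=\epsilon_0$, and their $\tilde x$ coordinates tend to zero.

At these points the monomials equal $\tau_j^{-A},\dots,\tau_j^{m-1-A}$, each appearing once, up to factors $\epsilon_0$. By Lemma 7, *every* square submatrix of the $m\times m$ evaluation matrix has an inverse of norm at most $e^{O(s)}$. The same remains true if the points are moved by at most $e^{-C's}$, for a large enough constant $C'$.

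**Step 2: The planted law.** Let $\epsilon_1=e^{-C_2s}$, with $C_2$ much larger than $C_1$ and $C'$. For $\mu\in\mathcal M$ of degree $l$ in $\tau$, put $\epsilon_\mu=\epsilon_1\min\{1,s^{A-l}\}$. Draw independent $\alpha_\mu$, uniform on $[-\epsilon_\mu,\epsilon_\mu]$, and set
$$\Phi=\tilde x_1\tau^A-\epsilon_0+\sum_{\mu\in\mathcal M}\alpha_\mu\mu=\sum_i\tilde x_iP_i(\tau).$$
These $P_i$ satisfy conditions 2 and 3.

For each base point, add independent noise, uniform on $[-\epsilon_1,\epsilon_1]$, to the coordinates $\tau,\tilde x_2,\dots,\tilde x_d$. Then solve $\Phi=0$ for $\tilde x_1$, and call the resulting point $\xi_j$. The coefficient of $\tilde x_1$ in this equation is $P_1(\tau)\in[2^{-A-1},2]$. So $\xi_j$ is within $e^{O(s)}\epsilon_1\le e^{-C's}$ of its base point.

Fix a nonempty $S\subseteq[m]$, and let $\mathcal M_S$ be the $|S|$ monomials with the largest $\epsilon_\mu$. Condition on all the randomness except $(\alpha_\mu)_{\mu\in\mathcal M_S}$. Consider the map from these coefficients to $(\tilde x_{j1})_{j\in S}$.

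This map is injective, because given the points, the equations $\Phi(\xi_j)=0$ for $j\in S$ form a nonsingular linear system in the coefficients. Its Jacobian matrix has entries $-\mu(\xi_j)/P_1(\tau(\xi_j))$. By Step 1, its determinant is at least $e^{-O(s)|S|}$ in magnitude. By the choice of $\mathcal M_S$,
$$\prod_{\mu\in\mathcal M_S}\epsilon_\mu^{-1}\le\Big(\prod_{\mu\in\mathcal M}\epsilon_\mu^{-1}\Big)^{|S|/m}\le\big(\epsilon_1^{-1}s^{dG^2/(2m)}\big)^{|S|}.$$
The other coordinates of $(\xi_j)_{j\in S}$ have density $(2\epsilon_1)^{-d|S|}$.

Let $\Lambda_S$ be the density of $(\xi_j)_{j\in S}$ with respect to the law of $|S|$ independent sample points. The change of variables formula gives, uniformly in $S$,
$$\Lambda_S\le N^{(\vartheta+o(1))|S|}.$$

**Step 3: The second moment.** Take $m$ disjoint groups of $n=\lfloor N/m\rfloor$ sample points. Let $Z$ be the average of $\Lambda_{[m]}$ over all tuples with one point from each group. Then $\mathbb EZ=1$.

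Two tuples that agree exactly on $S$ contribute $\mathbb E\Lambda_S^2\le\sup\Lambda_S$, where $\Lambda_\emptyset=1$. Such pairs form a fraction at most $n^{-|S|}$ of all pairs. Hence
$$\mathbb EZ^2\le\sum_{S\subseteq[m]}\big(N^{\vartheta+o(1)}/n\big)^{|S|}=\big(1+N^{\vartheta-1+o(1)}\big)^m\to1.$$
So $Z>0$ w.h.p. The density $\Lambda_{[m]}$ vanishes almost everywhere outside the set of tuples that Step 2 can produce. Some sample tuple is therefore of that form. ∎

**Lemma 7.** *Let $\tau_j=1/2+j/(4m)$. Every square submatrix of $(\tau_j^{\,l})_{1\le j\le m,\,0\le l<m}$ is invertible, and the entries of its inverse are at most $e^{O(m)}$ in magnitude.*

*Proof.* We use the bialternant formula, the Pieri rule and the branching rule for Schur polynomials $\mathsf s_\pi$ [16, Chapter I]. Let the submatrix have row set $S$, of size $n$. Up to sign, its determinant is $\mathsf s_\pi(\tau_S)V(\tau_S)\neq0$, where $V$ is the Vandermonde product and $\pi$ is a partition with $\pi_1\le m$.

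Delete row $j$ and the $i$th largest exponent, and put $S'=S\setminus\{j\}$. The new determinant is $\pm\mathsf s_{\pi'}(\tau_{S'})V(\tau_{S'})$, where
$$\pi'=(\pi_1+1,\dots,\pi_{i-1}+1,\pi_{i+1},\dots,\pi_n).$$
Let $\pi''$ be $\pi$ with its $i$th part removed. Then $\pi'/\pi''$ is a vertical strip of size $i-1$, and $\pi/\pi''$ is a horizontal strip of size $\pi_i$. All terms in the Pieri and branching rules are nonnegative at our nodes. With $\mathsf e_{i-1}$ the elementary symmetric polynomial, they give
$$\mathsf s_{\pi'}(\tau_{S'})\le\mathsf e_{i-1}(\tau_{S'})\,\mathsf s_{\pi''}(\tau_{S'})\le2^m\mathsf s_{\pi''}(\tau_{S'}),$$
$$\mathsf s_\pi(\tau_S)\ge\tau_j^{\pi_i}\,\mathsf s_{\pi''}(\tau_{S'})\ge2^{-m}\mathsf s_{\pi''}(\tau_{S'}).$$
Finally,
$$|V(\tau_S)/V(\tau_{S'})|\ge\prod_{l\in[m]\setminus\{j\}}|\tau_l-\tau_j|=\frac{(j-1)!\,(m-j)!}{(4m)^{m-1}}\ge e^{-O(m)}.$$
Cramer's rule finishes the proof. ∎

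### 4.3 Comparison of Norms

**Lemma 8.** *W.h.p. the following hold for all $w\in\mathcal H$, all $\mathbf v\in\mathbb R^N$ and all $J$ of size $\hat N$.*

*(i) $\|w\|_\infty\le N^{o(1)}(\|w\|_N+N^{-1}\|w\|_{\mathcal H})$.*

*(ii) $\|f\|_\infty\le N^{o(1)}\|f\|_N$ for all $f\in V_J$.*

*(iii) $\|\mathsf{SPR}(\mathbf v)\|_\infty\le N^{-1+o(1)}|\mathbf v|_1$ and $\|\mathsf{SPR}(\mathbf y(w))-w\|_\infty\le N^{-1/2+o(1)}\|w\|_{\mathcal H}$.*

*Proof.* Fix a degree bound $n=O(s)$. We claim that w.h.p. all models (1) of degree at most $n$ satisfy
$$\sum_l|\alpha_l|\le e^{O(s)}\min\{\|w\|_2,\|w\|_N\}. \tag{6}$$
For $\|w\|_2$, expand in shifted Legendre polynomials, whose coefficients are at most $e^{O(n)}$. It follows that the population Gram matrix of the features $(1,x)_i\,z^le^{-\kappa z^2/2}$, $l\le n$, has least eigenvalue at least $e^{-O(s)}$. By Hoeffding's inequality, the empirical Gram matrix is entrywise within $N^{-1/3}$ of it w.h.p. This proves (6).

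(i) Truncate (1) at degree $\lceil3s\rceil$. By the Cauchy–Schwarz inequality, the tail is at most $N^{-3/2+o(1)}\|w\|_{\mathcal H}$. Apply (6) to the rest.

(ii) The function $E=e^{\kappa z^2/2}f$ is a combination, with vector coefficients, of $\hat N$ exponentials whose frequencies $\kappa z_j$ lie in $[0,\kappa]$. Interpolate $\zeta^l$ at these frequencies by a polynomial of degree less than $\hat N$. By Newton's formula, the absolute values of its coefficients sum to at most
$$\sum_i\binom li\kappa^{l-i}(1+\kappa)^i=(1+2\kappa)^l.$$
Therefore
$$|E^{(l)}(0)|_\infty\le(1+2\kappa)^l\max_{i<\hat N}|E^{(i)}(0)|_\infty\le(1+2\kappa)^l\,\hat N!\,M_1(E).$$
The Taylor tail of $E$ beyond degree $2\hat N$ is thus at most $N^{-c+o(1)}M_1(E)$ on the unit disc. Applying (6) to the Taylor polynomial gives
$$M_1(E)\le N^{o(1)}\|f\|_N+N^{-c+o(1)}M_1(E),$$
and the last term can be absorbed.

(iii) Let $f$ be $\mathsf{SPR}$ of the $i$th coordinate vector. The normal equations give
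$$N\|f\|_N^2+\lambda\|f\|_{\mathcal H}^2=u_i^\top f(z_i)=O(\|f\|_\infty).$$
By (i), the left side is at least $N^{1-o(1)}\|f\|_\infty^2$. Linearity gives the first bound.

For $f=\mathsf{SPR}(\mathbf y(w))$, comparing the objective at $f$ and at $w$ gives $N\|f-w\|_N^2+\lambda\|f\|_{\mathcal H}^2\le\lambda\|w\|_{\mathcal H}^2$. Applying (i) to $f-w$ gives the second bound. ∎

## 5 Conclusion

Outlier-resistant training does not by itself make a compressed model outlier-resistant. For the Gaussian kernel, compression by dual magnitude is safe above $2d\log N/\log\log N$ support vectors and can be defeated below that number. Drawing the support vectors without looking at the targets removes the problem and attains the optimal exponent.

The results are asymptotic, with slowly vanishing $o(1)$ terms. They assume a fixed bandwidth and an exact, unregularized refit, and we have not tested them on sensor data. Analyticity of the kernel also matters, and the experiments in [1] use a Matérn kernel. For half-integer smoothness, if all retained temperatures lie in $[0,1/2]$, every weight function on $[1/2,1]$ is a fixed exponential times a polynomial of bounded degree. No analogue of Theorem 1(a) then holds for any $\hat N=o(N)$.

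Our bad sets are shown to exist by a second moment argument, and finding one by exhaustive search takes quasi-polynomial time. It remains open whether a polynomial-time adversary can reach the threshold $2d$.
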